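\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eg}{\epsilon_g}

\title{At the interpolation threshold, linear classifiers\\ on non-degenerate features have test error $P/N$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With logistic loss, the structure of the data moves both the interpolation threshold of a classifier and its test error. We prove that at the threshold these two quantities coincide. Consider linear classifiers on $P\to\infty$ fixed features, with arbitrary binary labels, and suppose that separability is lost after $O(P)$ examples. Assume that linear combinations of the features have bounded moments and are anti-concentrated, and that high-rank projections of the whitened feature vector have norm of order $\sqrt P$ with overwhelming probability. Then separability is lost sharply, at some sample size $N_c$, and \emph{every} classifier that interpolates $(1-o(1))N_c$ examples has test error $P/N_c+o(1)$. Cover's capacity $N_c=2P$ is the case of error $1/2$.

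Under stronger tail bounds, the law extends to all classifiers with vanishing training error, however they were trained. For random features with a smooth odd activation such as $\tanh$, and Gaussian inputs of dimension proportional to $N$, it also holds when the width is varied. The proof is geometric and covers polynomial features for which Gaussian equivalence fails.
\end{abstract}

\section{Introduction}

A model with $P$ weights can only fit so many examples. The point at which it stops fitting them, the \emph{interpolation threshold}, separates the two branches of the double descent curve~\cite{belkin,geiger}. For a linear model with square loss, the threshold sits at $N=P$ and carries no information on the task. For logistic loss it sits where the data cease to be linearly separable, and this depends on the task.

D'Ascoli, Gabri\'e, Sagun and Biroli~\cite{dascoli} studied this dependence in a random feature model with anisotropic inputs. Their replica computation, and their experiments on MNIST and CIFAR10, show two effects of aligning the labels with the salient directions of the inputs: fewer features are needed to fit the training set, and the test error goes down. The first effect concerns the geometry of the training set, the second concerns unseen data. It is natural to ask whether a general principle ties them together.

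In this work, we show that one does. For non-degenerate features, in the high-dimensional limit,
\begin{equation}\label{eq:law}
\text{test error at the threshold}\;=\;\frac{\text{number of weights}}{\text{number of examples at the threshold}}.
\end{equation}
Our derivation of this law:
\begin{itemize}
\item[(i)] makes no assumption on the rule or the noise that produces the labels, provided the threshold is of order $P$;
\item[(ii)] does not replace the features by Gaussian ones;
\item[(iii)] applies to all interpolating classifiers at once, and not only to the output of one algorithm.
\end{itemize}

\paragraph{Contributions}
Section~\ref{sec:law} defines non-degeneracy and states three theorems. Theorem~\ref{thm:main} proves that the threshold is sharp and establishes~\eqref{eq:law}. Theorem~\ref{thm:robust} extends the law, for light-tailed features, to classifiers that misclassify a small fraction of the training set. Theorem~\ref{thm:width} treats the parameter-wise curves of the random feature model of~\cite{dascoli}, for smooth odd activations. Section~\ref{sec:effects} draws the consequences for data structure and loss function. The proofs are in the Appendix.

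\section{Related Work}

The capacity of a linear classifier on random labels was computed by Cover~\cite{cover}, and with a margin by Gardner~\cite{gardner}. For Gaussian features and labels depending on one direction, the threshold was found by Cand\`es and Sur~\cite{candes}, and the test error of the max-margin classifier in~\cite{mrsy,deng}. The replica method gives both quantities for random features~\cite{gerace,dascoli}. For Gaussian features, the relation~\eqref{eq:law} is implicit in the known formulas, as we recall in Section~\ref{sec:effects}. We are not aware of an earlier statement of it as a general law.

Non-Gaussian features are usually handled by showing that they behave like Gaussian ones~\cite{hulu}. The closest result of this kind is~\cite{mrss}, which covers the margin and test error of the max-margin classifier, with single-index labels, for independent features and for random features of isotropic Gaussian inputs. Gaussian equivalence can fail when $P$ is quadratic in the input dimension, and~\cite{wen} gives a corrected model in that regime. We do not compute either side of~\eqref{eq:law}. We show that they are equal, including in cases where neither is known. In regression, a distribution-free lower bound on the double descent peak is proved in~\cite{holz}.

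Our proof builds on several existing ideas. That a jammed perceptron has as many saturated constraints as weights, a property called isostaticity, comes from the physics of jamming~\cite{franz}. That the number of support vectors controls the test error is classical~\cite{vapnik}. Two-sided versions for a given convex program are due to Campi and Garatti~\cite{campi,garatti}, and Lemma~\ref{lem:count} is an instance of their argument. We also use the conic geometry of~\cite{almt}, and a Gaussian change of measure as in PAC-Bayes margin bounds~\cite{langford}. What we add is a proof of approximate isostaticity for general features and labels, and a way to pass from one convex program to all interpolators.

\section{An exact law for the interpolation threshold}\label{sec:law}

\paragraph{Model}
Let $(x_i,y_i)_{i\ge1}$ be i.i.d.\ examples with $y_i\in\{\pm1\}$. Let $\phi(x)\in\R^P$ be a feature map that does not depend on these examples. The law of $(\phi,y)$ may depend on $P$, and we let $P\to\infty$. Set $z_i=y_i\phi(x_i)$. A weight vector $w$ \emph{errs} on example $i$ if its margin $z_i\cdot w$ is $\le0$, and \emph{separates} a sample if it errs on none of it. Its test error is
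\[
\eg(w)=\Prob\big(y\,w\cdot\phi(x)\le0\big).
\]
The interpolation threshold and its median are
\[
N^*=\min\{n:\ z_1,\dots,z_n\text{ are not separable}\},\qquad
N_c=\min\{n:\ \Prob(N^*\le n)\ge\tfrac12\}.
\]
By the Vapnik--Chervonenkis bound, $N_c=O(P)$ whenever $\inf_w\eg(w)$ stays away from zero. This is the case, for instance, when labels are flipped with a fixed probability $\Delta\in(0,1/2]$.

\paragraph{Non-degenerate features}
An invertible linear change of features changes neither $N^*$ nor the set of classifiers. We therefore assume that $\E\,\phi\phi^\top$ is invertible and normalize it to the identity. We call the features \emph{non-degenerate} if, after this normalization:
\begin{itemize}
\item[(A1)] For each $q$, $\E|w\cdot\phi|^q$ is bounded uniformly over $P$ and unit vectors $w$.
\item[(A2)] $\Prob(w\cdot\phi=0)=0$ for $w\neq0$, and $\lim_{t\to0}\limsup_{P\to\infty}\sup_{\|w\|=1}\Prob(|w\cdot\phi|\le t)=0$.
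\item[(A3)] There is $b\in(0,1]$ with the following property. For each $\eta>0$ there is $t>0$ such that, for large $P$ and every orthogonal projector $\Pi$ of rank at least $\eta P$,
\[
\Prob\big(t\sqrt P\le\|\Pi\phi\|\le\sqrt P/t\big)\ge1-e^{-tP^b}.
\]
\end{itemize}
We call them \emph{light-tailed} if moreover $b=1$ and $\E\exp((w\cdot\phi)^2/L^2)\le2$ for a constant $L$ and all unit $w$. None of these conditions involves the labels.

Call an activation $\sigma$ \emph{admissible} if it is real analytic, not affine, and has bounded first and second derivatives. Examples are $\tanh$, erf and softplus.

\begin{proposition}\label{prop:ex}
Let $x\sim\mathcal N(0,I_D)$, and fix $C,k,a,\kappa>0$.
\begin{enumerate}
\item Let $\phi_j=\sigma(f_j\cdot x)$ with $\sigma$ admissible. Suppose that $\|f_j\|\ge1/C$, that the matrix with rows $f_j$ has operator norm at most $C$, and that $\max_{j\ne l}|f_j\cdot f_l|\to0$. Then the features are light-tailed.
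\item Any $P\ge D^{k-1+a}$ linearly independent polynomials in $x$ of degree at most $k$ are non-degenerate features.
\item Let $\phi_0\in\R^P$ be any random vector with $\E\exp((w\cdot\phi_0)^2/C^2)\le2$ for unit $w$, and let $\xi\sim\mathcal N(0,I_P)$ be independent of it. Then $\phi_0+\kappa\xi$ is light-tailed.
\end{enumerate}
\end{proposition}

An input covariance can be absorbed into the $f_j$ or into the polynomials. The second family contains the quadratic Hermite features used in~\cite{wen} to exhibit the failure of Gaussian equivalence.

\paragraph{Main analytical results}
\begin{theorem}\label{thm:main}
Suppose that the features are non-degenerate and that $N_c=O(P)$.
\begin{itemize}
\item[(a)] $N^*/N_c\to1$ in probability.
\item[(b)] For every $\eta>0$ there is $\delta>0$ such that, with probability tending to one, every $w$ that separates the first $\lceil(1-\delta)N_c\rceil$ examples satisfies
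\[
\big|\eg(w)-P/N_c\big|\le\eta .
\]
\end{itemize}
\end{theorem}

Thus, if we add examples until separability is lost, all the separators available just before that moment have test error $P/N^*+o(1)$. In practice one uses a small ridge penalty and obtains a small training loss, without exact separation. The next theorem covers this case, on both sides of the threshold.

\begin{theorem}\label{thm:robust}
Suppose that the features are light-tailed. For all $\eta,A_0>0$ there are $\delta,c>0$, not depending on the labels, such that for large $P$ the following holds with probability at least $1-e^{-cP}$. Whenever $N^*-\delta P\le N\le A_0P$ and $w$ errs on at most $\delta P$ of the first $N$ examples,
\[
N\le N^*+\eta P\qquad\text{and}\qquad\big|\eg(w)-P/N\big|\le\eta .
\]
\end{theorem}

We finally fix $N$ and vary the width of the random feature model
\[
\hat y(x)=\sum_{j=1}^Pw_j\,\sigma\big(F_j\cdot x/\sqrt D\big),\qquad F_1,F_2,\dots\ \text{i.i.d. }\mathcal N(0,I_D).
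\]
Let $P^*$ be the smallest width at which the $N$ examples are separable.

\begin{theorem}\label{thm:width}
Let $x\sim\mathcal N(0,\Sigma_x)$ with $\operatorname{tr}\Sigma_x=D$ and $\|\Sigma_x\|=O(1)$. Let the labels follow any rule, with the examples independent of $F$. Let $\sigma$ be odd and admissible, and let $N,D\to\infty$ with $N/D$ tending to a positive constant. For every $\eta>0$ there is $\delta>0$ such that, with probability tending to one, every network of width $P\le P^*+\delta N$ with at most $\delta N$ training errors satisfies $|\eg-P/N|\le\eta$.

In particular, every interpolating network of width $P^*$ has test error $P^*/N+o(1)$.
\end{theorem}

This includes the strong and weak features model of~\cite{dascoli} with $\sigma=\tanh$, for any fixed saliency, alignment and flipping probability.

\paragraph{Steps and validity of the analysis}
The proof rests on a dichotomy. If some separator has markedly fewer than $P$ small margins, it has enough freedom left to absorb a further $cP$ examples, so the threshold is far away. Otherwise the cone of separators has small Gaussian width. Projecting a Gaussian vector onto such a cone saturates nearly $P$ constraints, and a counting argument shows that the projection has test error close to $P/N$. Finally, a cheap shift of the Gaussian vector brings its projection close to any prescribed separator.

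Some condition on the features is needed. Take $\phi\sim\mathcal N(0,I_P)$ and $y=\operatorname{sign}\phi_1$, but with probability $1/(10P)$ replace the example by $z=-e_1$. With probability bounded away from zero, the first replacement occurs at a time $T\in(3P,10P]$. Until then $e_1$ separates, with test error $1/(10P)$. At time $T$ a separator needs $w_1<0$, so its other coordinates must separate at least $3P$ randomly labelled points. By~\cite{cover} this has vanishing probability. So typically $N^*=T$ on this event, and~\eqref{eq:law} fails.

\section{Effect of data structure and loss function at the threshold}\label{sec:effects}

\paragraph{Capacity and generalization}
Theorem~\ref{thm:main} can be read as a capacity formula, $N_c\simeq P/\eg$. With random labels every classifier has error $1/2$, and we recover Cover's $N_c\simeq2P$. For Gaussian features, let $U$ be the label times the standardized signal coordinate and let $\xi\sim\mathcal N(0,1)$ be independent. The threshold of~\cite{candes}, without intercept, is $P/N_c\simeq\min_t\E(\xi-tU)_+^2$. At the minimizer, stationarity and an integration by parts give
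\[
\E(\xi-tU)_+^2=\E\,\xi(\xi-tU)_+=\Prob(\xi>tU).
\]
The right side is the test error of a direction with signal-to-noise ratio $t$, in agreement with~\eqref{eq:law}.

\paragraph{Effect of data structure}
In the setting of Theorem~\ref{thm:width}, plot the test error against $P/N$. The point at which a model first separates the data always lies on the diagonal. Saliency, alignment and noise can only slide it along that line. A change of structure that lowers $P^*/N$, as alignment does in~\cite{dascoli}, lowers the error at the threshold by the same amount. If labels are flipped independently with probability $\Delta<1/2$, then $P^*/N\ge\Delta-o(1)$, and the error against the clean labels at the threshold is $(P^*/N-\Delta)/(1-2\Delta)+o(1)$.

\paragraph{Effect of the loss}
The fraction of training errors is at most the mean logistic loss divided by $\log2$. Theorems~\ref{thm:robust} and~\ref{thm:width} therefore apply to any logistic solution whose training loss is close to zero. They apply equally to hinge loss, to any penalty, and to a near-interpolator chosen with knowledge of the test distribution. At the threshold, the only way to beat $P/N$ is to misclassify a positive fraction of the training set.

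Square loss behaves differently because its threshold counts equations rather than inequalities. It lies at $N=P$ for all labels, and in the Gaussian models of~\cite{kini} the error there is $1/2$ whatever the signal strength.

\section{Conclusion}

For non-degenerate features and a threshold of order $P$, the position of the interpolation threshold determines the test error there. It explains why the two move together when the structure of the data changes.

Our results do not locate the threshold, give no rate of convergence, and do not say that the error has a local maximum there. They also require the features to be independent of the training set. Fully trained networks are observed to jam with fewer saturated constraints than parameters~\cite{geiger}. Does their test error at the threshold still equal the fraction of saturated constraints? And what replaces the law with several classes, where one example can saturate several constraints?

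\appendix
\section{Analytical derivations}

\subsection{Outline}

\paragraph{Setup and notations}
The features are non-degenerate and whitened. All samples have at most $AP$ points, for a fixed $A\ge2$. We take $P$ large and omit integer parts. Constants may depend on $A$, on the constants in (A1)--(A3) and on the stated tolerances, but not on the labels. An event is \emph{likely} if its probability is $1-o(1)$ in general, and at least $1-e^{-cP}$ for some $c>0$ in the light-tailed case.

We write $S_n=(z_1,\dots,z_n)$. For a sample $S$, let $Z_S$ be the matrix whose rows are its points, and let
\[
V(S)=\{w:\ z_i\cdot w\ge0\text{ for all }i\in S\}.
\]
Let $\Pi_V$ be the Euclidean projection onto a closed convex set $V$, and let $G\sim\mathcal N(0,I_P)$ be independent of the data. The \emph{width} of a closed convex cone $V$ is
\[
\omega(V)=\E_G\|\Pi_VG\|=\E_G\max\{G\cdot v:\ v\in V,\ \|v\|\le1\}.
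\]
It increases with $V$. When $\Pi_VG\ne0$, the maximum is attained in the direction of $\Pi_VG$. A sample is \emph{$(\eta,\tau)$-loose} if it has a separator $w_0$, with $\|w_0\|\le1$, for which at most $(1-\eta)P$ margins are $\le\tau$. Subsamples of loose samples are loose.

By (A2), any $P$ sample points are almost surely linearly independent. In particular $N^*>P$. Moreover, for a large enough constant $C_1$, the event
\begin{equation}\label{eq:op}
\|Z_{S_{AP}}\|\le C_1\sqrt P
\end{equation}
is likely. In the light-tailed case, apply Markov's inequality to $\exp(\sum_i(z_i\cdot w)^2/L^2)$ on a $\frac12$-net of the sphere. In general we use Tikhomirov's theorem~\cite{tikh}. For $AP$ i.i.d.\ centered isotropic rows whose one-dimensional marginals have bounded fourth moments, it gives $\|Z\|^2\le C(P+\max_i\|z_i\|^2)$ with probability at least $1-1/P$. Random signs center the rows without changing $\|Z\|$, and (A3) with $\Pi=I$ bounds the maximum.

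\paragraph{Steps of the derivation}
\begin{enumerate}
\item Section~\ref{app:count} relates the error of a projection onto $V(S_n)$ to its number of saturated constraints.
\item Section~\ref{app:thin} deduces the law for all elements of a cone of small width.
\item Section~\ref{app:dich} shows that a separable sample is loose or has a cone of small width.
\item Section~\ref{app:ext} shows that a loose sample is far from the threshold.
\item Sections~\ref{app:main}--\ref{app:ex} prove the theorems and Proposition~\ref{prop:ex}.
\end{enumerate}

\subsection{Counting saturated constraints}\label{app:count}

\begin{lemma}[after \cite{campi,garatti}]\label{lem:count}
Fix $h\in\R^P$ and $\beta\in(0,1)$. Let $v=\Pi_{V(S_n)}h$ and $d=\#\{i\le n:z_i\cdot v=0\}$. Then
\[
\Prob\big(v\ne0,\ |\eg(v)-d/n|\ge\beta\big)\le2(n+1)(1-\beta/2)^{\lfloor\beta n/4\rfloor}.
\]
\end{lemma}

\begin{proof}
For $I\subset\{1,\dots,n\}$, let $v_I$ be the projection of $h$ onto $\{z_i:i\in I\}^\perp$. By the optimality conditions, $v$ is nonzero and saturates exactly the constraints in $I$ if and only if
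\begin{equation}\label{eq:kkt}
v_I\ne0,\qquad v_I-h\in\operatorname{cone}(z_i:i\in I),\qquad z_i\cdot v_I>0\ \text{ for all }i\notin I .
\end{equation}
In that case $v=v_I$. The first two conditions involve only $(z_i)_{i\in I}$. Given these points, the third has probability $(1-\eg(v_I))^{n-|I|}$. So for each $k$ there is a measure $\nu_k$ on $[0,1]$, \emph{not depending on $n$}, such that
\[
\Prob(v\ne0,\ d=k,\ \eg(v)\in B)=\int_Bp_n(e)\,\nu_k(de),\qquad p_n(e)=\binom nk(1-e)^{n-k}.
\]
In particular $\int p_m\,d\nu_k\le1$ for every $m\ge k$. For $m>k$ we have $(1-k/m)\,p_m(e)=(1-e)\,p_{m-1}(e)$. Let $j=\lfloor\beta n/4\rfloor$.

If $e\le k/n-\beta$, then $k/m\ge e+\beta/2$ for $n\le m\le n+j$. Hence $p_n(e)\le(1-\beta/2)^jp_{n+j}(e)$.

If $e\ge k/n+\beta$, then $k/m\le e-\beta/2$ for $n-j\le m\le n$. Hence $n-j>k$ and $p_n(e)\le(1-\beta/2)^jp_{n-j}(e)$.

Integrate both bounds and sum over $k$.
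\end{proof}

\subsection{The test error on a thin cone}\label{app:thin}

\begin{lemma}\label{lem:thin}
For every $\eta\in(0,1)$ there are $\vartheta,c>0$ such that, for each $n\in[P/2,AP]$, the following holds with probability at least $1-e^{-cP}$. If $\omega(V(S_n))\le\vartheta\sqrt P$, then $|\eg(w)-P/n|\le\eta$ for every nonzero $w\in V(S_n)$.
\end{lemma}

\begin{proof}
Let $V=V(S_n)$ and $\beta=\eta/4$. Let $d(h)$ be the number of constraints saturated by $\Pi_Vh$. If $\Pi_Vh\ne0$, then $d(h)<P$ by general position. Define
\begin{align*}
B_1&=\{h:\ \Pi_Vh\ne0,\ |\eg(\Pi_Vh)-d(h)/n|\ge\beta\},\\
B_2&=\{h:\ \Pi_Vh\ne0,\ d(h)\le(1-\beta)P\}.
\end{align*}
By Lemma~\ref{lem:count}, $\E\,\Prob_G(B_1)\le e^{-\beta^2P/20}$. So $\Prob_G(B_1)\le e^{-\beta^2P/40}$ with probability at least $1-e^{-\beta^2P/40}$. Fix such a sample, and suppose that $\omega(V)\le\vartheta\sqrt P$ with $\vartheta\le\sqrt{\beta/8}$.

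Take $h=G$ in~\eqref{eq:kkt}. The conditions involve only the direction of $v_I$ and the component $G-v_I$, which are independent of $\|v_I\|$. So, given that $\Pi_VG\neq0$ has saturated set $I$, the variable $\|\Pi_VG\|^2$ is $\chi^2$ with $P-|I|$ degrees of freedom. If $P-|I|\ge\beta P$, it exceeds $\beta P/2$ with probability at least $1/2$. Since $\|\Pi_VG\|$ is $1$-Lipschitz in $G$, Gaussian concentration gives
\[
\Prob_G(B_2)\le2\,\Prob_G\big(\|\Pi_VG\|^2\ge\beta P/2\big)\le2e^{-\beta P/16}.
\]

Now let $w\in V$ be any unit vector, and set $\theta=\beta\sqrt P/10$. By Cauchy--Schwarz,
\[
\Prob_G(G+\theta w\in B_1\cup B_2)\le e^{\theta^2/2}\,\Prob_G(B_1\cup B_2)^{1/2}\le\sqrt3\,e^{\beta^2P(1/200-1/80)}<\tfrac12 .
\]
Combining this with Markov's inequality, we find a value $G$ such that
\[
G+\theta w\notin B_1\cup B_2,\qquad\|\Pi_VG\|+|G\cdot w|\le2(\vartheta\sqrt P+1).
\]
For small $\vartheta$ the last bound is less than $\theta$. Then $(G+\theta w)\cdot w>0$, so $\Pi_V(G+\theta w)\ne0$. Let $v$ be its direction. By the definition of $B_1$ and $B_2$, $|\eg(v)-P/n|\le3\beta$.

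Since $(G+\theta w)\cdot v\ge(G+\theta w)\cdot w$, we have
\[
\tfrac\theta2\|v-w\|^2=\theta(1-v\cdot w)\le G\cdot v-G\cdot w\le2(\vartheta\sqrt P+1).
\]
Thus $\|v-w\|^2\le50\vartheta/\beta$. For every $t>0$,
\[
|\eg(v)-\eg(w)|\le\Prob(|w\cdot\phi|\le t)+\|v-w\|^2/t^2 .
\]
Choose $t$ by (A2), and then $\vartheta$, to make this at most $\beta$.
\end{proof}

\subsection{A separable sample is loose or has a thin cone}\label{app:dich}

\begin{lemma}\label{lem:sing}
For every $\eta>0$ there is $t>0$ for which the following is likely. For every subsample $T$ of $S_{AP}$ with $|T|\le P$, the matrix $Z_T$ has at least $|T|-\eta P$ singular values $\ge t\sqrt P$.
\end{lemma}

\begin{proof}
Let $t_0\le C_1$ be given by (A3) for $\eta/4$. Fix an index set $T$ and keep at most its first $(1-\eta/4)P$ elements. Call a kept point \emph{bad} if it is at distance less than $t_0\sqrt P$ from the span of its predecessors in $T$. Given the predecessors, this has probability at most $e^{-t_0P^b}$. So the probability that some $T$ has at least $\eta P/4$ bad points is at most $2^{AP}2^Pe^{-t_0\eta P^{1+b}/4}$.

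Suppose that this does not happen and that~\eqref{eq:op} holds. Discard the bad points. This only increases the remaining distances, so the product of the singular values of the $m$ remaining rows is at least $(t_0\sqrt P)^m$. Each singular value is at most $C_1\sqrt P$. Hence at most $m\log(C_1/t_0)/\log(C_1/t)$ of them are below $t\sqrt P$, and this is at most $\eta P/4$ for small $t$. Restoring rows can only increase the ordered singular values.
\end{proof}

\begin{lemma}\label{lem:dich}
For every $\vartheta>0$ there are $\eta,\tau\in(0,1)$ for which the following is likely. Every separable subsample $S$ of $S_{AP}$ is $(\eta,\tau)$-loose or satisfies $\omega(V(S))\le\vartheta\sqrt P$.
\end{lemma}

\begin{proof}
Work on~\eqref{eq:op} and on the event of Lemma~\ref{lem:sing}. Let $S$ be separable and not loose. Let $v(G)$ be the direction of $\Pi_{V(S)}G$, or $0$ if the projection vanishes, and let $\bar v=\E_Gv(G)$. The average of $\bar v$ and a unit separator is a separator of norm at most one. So it has more than $(1-\eta)P$ margins $\le\tau$. Choose a set $T$ of $\lceil(1-\eta)P\rceil$ such points. The margins of $v(G)$ are nonnegative, so
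\[
\E_G\|Z_Tv(G)\|_1=\sum_{i\in T}z_i\cdot\bar v\le2\tau P .
\]

Let $W$ be the orthogonal complement of the right singular vectors of $Z_T$ with singular value $\ge t\sqrt P$. Then $\dim W\le2\eta P$. We can write $G=\Pi_WG+Z_T^\top\zeta$, where $\zeta$ is a centered Gaussian vector with covariance at most $I/(t^2P)$. Let $R>0$ and $s=R/(t\sqrt P)$. Then
\[
G\cdot v(G)\le\|\Pi_WG\|+s\,\|Z_Tv(G)\|_1+C_1\sqrt P\,\big\|(|\zeta|-s)_+\big\| ,
\]
where the last vector is formed coordinate by coordinate. Taking expectations, with $\xi\sim\mathcal N(0,1)$,
\[
\frac{\omega(V(S))}{\sqrt P}\le\sqrt{2\eta}+\frac{2R\tau}t+\frac{C_1}t\big(\E(|\xi|-R)_+^2\big)^{1/2}.
\]
Choose first $\eta$, which fixes $t$, then $R$, and then $\tau$.
\end{proof}

\subsection{A loose sample can absorb more examples}\label{app:ext}

\begin{lemma}\label{lem:ext}
For all $\eta,\tau\in(0,1)$ there is $c_0>0$ with the following property. Fix an $(\eta,\tau)$-loose sample $z_1,\dots,z_n$, and add $k\le c_0P$ i.i.d.\ examples, with $n+k\le AP$. Uniformly over the fixed sample, it is likely that the enlarged sample is separable or has a matrix of norm greater than $C_1\sqrt P$.
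\end{lemma}

\begin{proof}
Let $w_0$ witness looseness. Set $h_i=\frac12\min(z_i\cdot w_0,\tau)$ for $i\le n$, and $h_i=\tau/2$ for $i>n$. All $h_i$ are positive. Define
\[
K_j=\{w:\ z_i\cdot w\ge h_i\text{ for }i\le n+j\},\qquad w_j=\Pi_{K_j}w_0,\qquad R_j=\|w_j-w_0\|^2 .
\]
We have $R_0=0$, and we want $K_k\ne\emptyset$. Let $r=\min(1,\eta\tau^2/(64C_1^2))$ and $c_0\le\eta/4$. We add the points one at a time, and stop if $K_j$ is empty, if $R_j>r$, or if the matrix norm exceeds $C_1\sqrt P$.

\emph{One step.} Suppose that we have not stopped at step $j$. Let
\[
I_j=\{i\le n+j:\ z_i\cdot w_j\le h_i+\tau/4\}.
\]
If $i\le n$ lies in $I_j$ and $z_i\cdot w_0>\tau$, then $|z_i\cdot(w_j-w_0)|>\tau/4$. There are at most $16C_1^2PR_j/\tau^2\le\eta P/4$ such indices. So $|I_j|\le(1-\eta/2)P$.

Let $z=z_{n+j+1}$ be the next point, and let $d_j=(\tau/2-z\cdot w_j)_+$ be its deficit. Let $t$ be given by (A3) for $\eta/4$, and let $m\le\eta P/4$ be an integer chosen below. Consider the conditions
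\begin{gather}
\operatorname{dist}\big(z,\operatorname{span}\{z_i:i\in I_j\cup J\}\big)\ge t\sqrt P\quad\text{for all }J\subset\{1,\dots,n+j\},\ |J|\le m,\label{eq:c1}\\
d_j^2<mt^2\tau^2/(16C_1^2).\label{eq:c2}
\end{gather}
We claim that they imply
\begin{equation}\label{eq:step}
K_{j+1}\ne\emptyset\qquad\text{and}\qquad R_{j+1}\le R_j+2d_j^2/(t^2P).
\end{equation}

Assume $d_j>0$, since otherwise $w_{j+1}=w_j$. For $a\ge0$ let $w(a)=\Pi_{K_j}(w_0+az)$ and $u(a)=w(a)-w_j$. This is continuous in $a$, and $u(0)=0$. Projections are firmly nonexpansive, so $\|u\|^2\le a\,z\cdot u$. By the optimality conditions, $u-az$ lies in the span of the $z_i$ whose constraints are saturated at $w_j$ or at $w(a)$.

Set $\rho^2=m\tau^2/(16C_1^2P)$, and suppose that $\|u\|\le\rho$. A constraint outside $I_j$ can be saturated at $w(a)$ only if $|z_i\cdot u|>\tau/4$, and there are at most $m$ such constraints. So~\eqref{eq:c1} gives $\|u\|\ge at\sqrt P$, and therefore
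\[
z\cdot u\ \ge\ t\sqrt P\,\|u\|\ \ge\ at^2P .
\]
Let $a^*$ be the first $a$ at which $z\cdot u=d_j$ or $\|u\|=\rho$. The display gives $a^*\le d_j/(t^2P)$. With~\eqref{eq:c2}, it also gives $\|u(a^*)\|\le d_j/(t\sqrt P)<\rho$. Hence $z\cdot u(a^*)=d_j$, which means that $w(a^*)\in K_{j+1}$.

The point $w(a^*)$ minimizes $\|w-w_0\|^2-2a^*z\cdot w$ over $K_j$. Comparing it with $w_j$ gives $\|w(a^*)-w_0\|^2\le R_j+2a^*d_j$. This proves~\eqref{eq:step}.

\emph{All steps.} Set $d_j=0$ after stopping. By~\eqref{eq:step}, it suffices to show that the following is likely: \eqref{eq:c1} and~\eqref{eq:c2} hold at every step performed, and $\sum_jd_j^2\le rt^2P/2$.

The subspaces in~\eqref{eq:c1} are determined by the past and have codimension at least $\eta P/4$. So~\eqref{eq:c1} fails at some step with probability at most
\begin{equation}\label{eq:union}
k\,e^{-tP^b}\sum_{i\le m}\binom{AP}i .
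\end{equation}
Also $d_j\le1+|z\cdot w_j|$, where $w_j$ is determined by the past and $\|w_j\|\le2$.

In the general case take $m=P^{b/2}$, so that~\eqref{eq:union} tends to zero. By (A1) with large $q$, condition~\eqref{eq:c2} holds at all steps with probability $1-o(1)$. The $d_j^2$ have conditional mean at most $9$ and bounded conditional variance. Chebyshev's inequality for martingales gives $\sum_jd_j^2\le10c_0P$ with probability $1-O(1/P)$. It remains to take $c_0\le rt^2/20$.

In the light-tailed case take $m=\mu P$, with $\mu$ so small that the sum in~\eqref{eq:union} is at most $e^{tP/2}$. Both requirements on the deficits follow from $\sum_jd_j^2\le\gamma P$, for a constant $\gamma>0$ not depending on $c_0$. For a constant $L'$, the conditional mean of $\exp(d_j^2/L'^2)$ is at most $3$. So this bound fails with probability at most $3^{c_0P}e^{-\gamma P/L'^2}$, which is exponentially small for small $c_0$.
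\end{proof}

\subsection{Varying the number of examples}\label{app:main}

We first record a consequence of Lemmas~\ref{lem:thin} and~\ref{lem:dich}.

\begin{lemma}\label{lem:early}
For every $\gamma>0$ there are $\eta,\tau\in(0,1)$ such that, for each $n\ge P/2$ with $n+\gamma P\le AP$, the following is likely. If $S_{n+\gamma P}$ is separable, then $S_n$ is $(\eta,\tau)$-loose.
\end{lemma}

\begin{proof}
Take $\vartheta$ from Lemma~\ref{lem:thin} with tolerance $\gamma/(3A^2)$, and then $(\eta,\tau)$ from Lemma~\ref{lem:dich}. Suppose that $S_{n+\gamma P}$ is separable and $S_n$ is not loose. Then both $V(S_n)$ and its subcone $V(S_{n+\gamma P})$ have width at most $\vartheta\sqrt P$. A separator of $S_{n+\gamma P}$ has error within $\gamma/(3A^2)$ of both $P/n$ and $P/(n+\gamma P)$. These numbers differ by at least $\gamma/A^2$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
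Choose $A$ with $N_c\le(A-1)P$.

(a) We use reverse hypercontractivity~\cite{mos} in the following form. Let $S'$ be obtained from an i.i.d.\ sample $S$ by redrawing each point independently with probability $\pi>0$. There is $C(\pi)<\infty$ such that any two events $\mathcal A,\mathcal B$ of probability at least $a$ satisfy
\[
\Prob(S\in\mathcal A,\ S'\in\mathcal B)\ge a^{C(\pi)}.
\]
The constant depends neither on the sample size nor on the underlying space, so the inequality passes from finite to general spaces by approximation.

Fix $\gamma\in(0,1/2)$ and let $P/2\le n\le N_c$. Suppose that, along a subsequence, the events ``$S_{n+\gamma P}$ is separable'' and ``$S_n$ is not separable'' both have probability at least $2a>0$. By Lemma~\ref{lem:early}, $S_n$ is $(\eta,\tau)$-loose with probability at least $a$. Take $c_0$ from Lemma~\ref{lem:ext} and $\pi=c_0/(2A)$. Then
\[
\Prob(S_n\text{ is loose and }S_n'\text{ is not separable})\ge a^{C(\pi)}.
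\]
But with probability $1-o(1)$ at most $c_0P$ points are redrawn, and if $S_n$ is loose then so are the retained points. Lemma~\ref{lem:ext}, with~\eqref{eq:op} for $S_n'$, shows that the left side is $o(1)$. This is a contradiction.

Taking $n=N_c$ gives $\Prob(N^*>N_c+\gamma P)\to0$. Taking $n=N_c-1-\gamma P$ gives $\Prob(N^*\le N_c-1-\gamma P)\to0$. Since $N_c>P$, this proves (a).

(b) Take $\vartheta$ from Lemma~\ref{lem:thin} with tolerance $\eta/2$, then looseness parameters from Lemma~\ref{lem:dich}, and then $c_0$ from Lemma~\ref{lem:ext}. Let $n=\lceil(1-\delta)N_c\rceil$, with $\delta$ so small that $\delta N_c\le c_0P/2$ and $|P/n-P/N_c|\le\eta/2$.

The following statements hold with probability $1-o(1)$. By (a), $S_{n+c_0P}$ is not separable. By Lemma~\ref{lem:ext} and~\eqref{eq:op}, $S_n$ is then not loose. If $S_n$ has a separator, Lemma~\ref{lem:dich} gives $\omega(V(S_n))\le\vartheta\sqrt P$. Lemma~\ref{lem:thin} concludes.
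\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Assume $\eta<1$. Let $A=A_0+2$ and $\eta'=\eta/(4A^2)$. Choose $\vartheta$, the looseness parameters and $c_0$ as above, with tolerance $\eta'$. Let $\delta\le c_0/3$.

Fix $n\in[(1-\delta)P,A_0P]$ and a set $J\subset\{1,\dots,n\}$ with $|J|\le\delta P$. The sample $S_n\setminus J$ is i.i.d., so Lemma~\ref{lem:thin} applies to it. Lemma~\ref{lem:ext} applies as well, the added examples being those of $J$ and the $\delta P$ examples that follow the $n$th. Both lemmas fail with probability $e^{-cP}$, where $c$ does not depend on $\delta$. For small $\delta$ there are at most $e^{cP/2}$ pairs $(n,J)$. So it is likely that both conclusions hold for all pairs, together with~\eqref{eq:op} and Lemma~\ref{lem:dich}.

Now let $N$ and $w$ be as in the statement. Let $J$ be the set of errors of $w$, and let $n=\min(N,N^*)$. The sample $S_n\setminus J$ is separated by $w$. It is not loose, since otherwise $S_{n+\delta P}$ would be separable although $n+\delta P\ge N^*$. So its cone has width at most $\vartheta\sqrt P$, and so does the smaller cone of $S_N\setminus J$.

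Let $n_1\le n_2$ be the sizes of these two samples. Then $\eg(w)$ is within $\eta'$ of both $P/n_1$ and $P/n_2$. Hence
\[
|\eg(w)-P/N|\le\eta'+4\delta,\qquad N-N^*\le n_2-n_1+\delta P\le(2A^2\eta'+\delta)P .
\]
Taking $\delta\le\eta/8$ finishes the proof.
\end{proof}

\subsection{Varying the width}\label{app:width}

We need to show that removing a few features cannot move $N^*$ by much. The first step is to give a loose sample a margin.

\begin{lemma}\label{lem:lift}
For all $\eta,\tau,\beta\in(0,1)$ there is $R$ for which the following is likely. For every $(\eta,\tau)$-loose subsample of $S_{AP}$, some $w$ with $\|w\|\le R$ has margin at least $1$ on all but $\beta P$ of its points.
\end{lemma}

\begin{proof}
Let $w_0$ witness looseness, and let $T$ be the set of points where its margin is $\le\tau$. Apply Lemma~\ref{lem:sing} with $\beta'=\beta/4$. The left singular vectors of $Z_T$ with singular value below $t\sqrt P$ span a space $U$ of dimension at most $\beta'P$. The polytope
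\[
\Big\{e\in[0,1/\beta']^T:\ e-\mathbf 1\perp U,\ \textstyle\sum_ie_i=|T|\Big\}
\]
contains $\mathbf 1$. Let $e$ be one of its vertices. At most $\beta'P+1$ coordinates of $e$ lie strictly between the bounds, and at most $\beta'P$ equal $1/\beta'$. The others vanish.

Since $\mathbf 1-e\perp U$, there is $u$ with $Z_Tu=\mathbf 1-e$ and $\|u\|\le1/(t\beta')$. Take $w=Mw_0+u$. Its margin is at least $1$ at every $i\in T$ with $e_i=0$. Outside $T$ its margin is at least $M\tau-|z_i\cdot u|$. By~\eqref{eq:op}, for a large constant $M$ this is below $1$ on at most $\beta'P$ points.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
For widths $P\le p_0N$, the Vapnik--Chervonenkis bound gives $\eg\le\delta+C\sqrt{p_0}$ with probability $1-o(1)$. This proves the claim for such widths if the constants $p_0$ and $\delta$ are small.

With probability $1-o(1)$, the vectors $f_j=\Sigma_x^{1/2}F_j/\sqrt D$, $j\le2N$, have norms in $[1/2,2]$, pairwise inner products at most $D^{-1/4}$ in absolute value, and a matrix of bounded norm. Condition on such an $F$. Proposition~\ref{prop:ex}(1) holds uniformly over the widths $P\in[p_0N/2,2N]$, and its proof gives $\E\,\phi\phi^\top\succeq\kappa^2I$ for a constant $\kappa>0$. In particular $P^*\le N$. The failure probabilities in Theorem~\ref{thm:robust} and in the lemmas are exponentially small, so we may use them at all these widths at once, with $A_0=8/p_0$. Write $N^*(P)$ for the threshold at width $P$.

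Let $\delta_1\le1/2$ be given by Theorem~\ref{thm:robust} for $\eta$, and take $\delta\le\delta_1p_0/2$. That theorem proves the claim at each width $P\in[p_0N,P^*+\delta N]$ for which $N^*(P)\le N+\delta_1P$. Suppose instead that $N^*(P)>N+\delta_1P$ at one of these widths. Set
\[
\gamma=\delta_1p_0/2,\qquad n=(1+\gamma)N,\qquad P'=P-\lfloor\delta N\rfloor-1\in[p_0N/2,\,P^*).
\]
We compare the widths $P'$ and $P$ on the first $n$ examples.

At width $P'$ we have $N^*(P')\le N$. Theorem~\ref{thm:robust} with tolerance $\gamma/2$ shows that every network errs on more than $2\varepsilon N$ of the $n$ examples, where $\varepsilon>0$ does not depend on $\delta$.

At width $P$ the first $n+\gamma N$ examples are separable, so the first $n$ are loose by Lemma~\ref{lem:early}. By Lemma~\ref{lem:lift}, some network has margin at least $1$ on all but $\varepsilon N$ of them. In the original, unwhitened coordinates, its weights have norm at most a constant $R$ that does not depend on $\delta$. In these coordinates, define for each width $Q$
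\[
\mathcal L_Q=\min_{w\in\R^Q,\ \|w\|\le R}\ \frac1N\sum_{i\le n}\min\big(1,(1-z_i\cdot w)_+\big).
\]
We have shown that
\begin{equation}\label{eq:jump}
\mathcal L_{P'}-\mathcal L_P\ge\varepsilon .
\end{equation}

To see that~\eqref{eq:jump} has vanishing probability, condition on the examples instead of $F$. With probability $1-o(1)$ the input matrix $X$ has norm $O(\sqrt D)$. Then $\mathcal L_Q$ is Lipschitz in $F$, for the Frobenius norm, with constant
\[
\frac{\sqrt n}{N}\,R\,\|\sigma'\|_\infty\frac{\|X\|}{\sqrt D}=O(R/\sqrt N).
\]
By Gaussian concentration, $\max_{Q\le2N}|\mathcal L_Q-\E_F\mathcal L_Q|\to0$ in probability.

The columns of the feature matrix $Z$ are now i.i.d.\ $O(1)$-Lipschitz functions of Gaussian vectors. They are centered because $\sigma$ is odd. So $\E_F\|Z\|=O(\sqrt N)$ by a net argument. Delete $k$ of the $Q$ features uniformly at random. The deleted part of the minimizer has mean squared norm at most $R^2k/Q$, and the remaining features have the same law as the first $Q-k$. Hence
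\[
\E_F\mathcal L_{Q-k}\le\E_F\mathcal L_Q+CR\sqrt{k/Q}.
\]
So with probability $1-o(1)$ we have $\mathcal L_{P'}-\mathcal L_P\le CR\sqrt{\delta/p_0}+o(1)$ for all $P\in[p_0N,2N]$. For small $\delta$ this rules out~\eqref{eq:jump}.
\end{proof}

\subsection{Checking the assumptions}\label{app:ex}

We prove Proposition~\ref{prop:ex}. This section does not use the preceding ones.

\paragraph{Two-layer features}
Let $\rho_{jl}$ be the cosine between $f_j$ and $f_l$, and let $\rho=\max_{j\ne l}|\rho_{jl}|\to0$. The operator norm bound gives $\sum_l\rho_{jl}^2=O(1)$ for each $j$.

The covariance of $\phi$ dominates that of its Hermite components of degree at least three. The latter has diagonal entries bounded below, because $\sigma$ is not a polynomial and $\|f_j\|\in[1/C,C]$. Its off-diagonal entries are $O(|\rho_{jl}|^3)$, with row sums $O(\rho)$. So $\operatorname{Cov}\phi\succeq\kappa^2I$ for a constant $\kappa>0$.

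The whitened feature vector is therefore an $O(1)$-Lipschitz function of $x$. Gaussian concentration gives the sub-Gaussian bound, and hence (A1). It also gives (A3) with $b=1$, since after whitening $\|\Pi\phi\|$ is $O(1)$-Lipschitz with second moment $\operatorname{rank}\Pi$.

For (A2), let $\psi=\sum_jw_j\sigma(f_j\cdot x)$ with $\|w\|=1$. Its variance lies between two positive constants. It is analytic and not constant, so its zero set is null. If $|\E\psi|\ge M$ for a large $M$, Chebyshev's inequality gives $\Prob(|\psi|\le\|\psi\|_{L^2}/4)=O(M^{-2})$. Otherwise $\|\psi\|_{L^2}$ is bounded. It is thus enough to show that $\Prob(|\psi|\le t)$ is small for small $t$ and large $P$, uniformly in $w$. Fix $\gamma>0$.

Suppose first that $\|w\|_\infty\le\gamma$. Then $\|\nabla\psi\|=O(1)$ and $\|\nabla^2\psi\|=O(\gamma)$ everywhere. The second-order Poincar\'e inequality~\cite{chatterjee} bounds the total variation distance between $\psi$ and the Gaussian of the same mean and variance by
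\[
2\sqrt5\,\big(\E\|\nabla\psi\|^4\big)^{1/4}\big(\E\|\nabla^2\psi\|^4\big)^{1/4}\big/\operatorname{Var}\psi .
\]
So $\Prob(|\psi|\le t)=O(t+\gamma)$.

Suppose now that $|w_j|>\gamma$ for some $j$. Write $x=x_\perp+sf_j/\|f_j\|^2$ with $s=f_j\cdot x$, and condition on $x_\perp$. Then
\[
\partial_s^2\psi=w_j\sigma''(s)+O\Big(\sum_{l\ne j}|w_l|\rho_{jl}^2\Big)=w_j\sigma''(s)+O(\rho).
\]
The zeros of $\sigma''$ are isolated. So with probability at least $1-\gamma$, $s$ lies in a fixed finite union of intervals on which $|\sigma''|\ge c(\gamma)>0$. For large $P$ we have $|\partial_s^2\psi|\ge\gamma c(\gamma)/2$ on each of them, and the set where $|\psi|\le t$ has length $O_\gamma(\sqrt t)$ there. Hence $\Prob(|\psi|\le t)\le\gamma+O_\gamma(\sqrt t)$.

Letting $t\to0$ and then $\gamma\to0$ proves (A2).

\paragraph{Polynomial features}
We use Gaussian hypercontractivity~\cite{janson}. For polynomials $Q$ of a fixed degree $j$, all $L^q$ norms with $1\le q<\infty$ are equivalent, and $\Prob(|Q|>u\|Q\|_{L^2})\le Ce^{-cu^{2/j}}$. The constants do not depend on $D$. This gives (A1). The Carbery--Wright inequality~\cite{cw}, $\Prob(|Q|\le t\|Q\|_{L^2})\le Cj\,t^{1/j}$, gives (A2).

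For (A3), let $H_k(x)$ be the vector of orthonormal Hermite polynomials of degree at most $k$. The whitened features are $UH_k$, where $U$ has orthonormal rows. For a unit vector $e\in\R^D$,
\[
\|\partial_eH_k(x)\|^2\le k\,\|H_{k-1}(x)\|^2 .
\]
Indeed, neither side depends on the choice of orthonormal polynomial bases. In a Hermite basis whose first axis is $e$, the inequality follows from $h_j'=\sqrt j\,h_{j-1}$.

Let $\Pi$ have rank $r\ge\eta P$, and set $Q=\|\Pi UH_k\|^2$, so that $\E Q=r$. The Poincar\'e inequality, Cauchy--Schwarz and the equivalence of norms give
\[
\operatorname{Var}Q\le4k\,\E\big[\|H_{k-1}\|^2Q\big]\le CD^{k-1}r .
\]
Since $Q$ has degree at most $2k$,
\[
\Prob(|Q-r|>r/2)\le C\exp\big(-c\,(r/D^{k-1})^{1/(2k)}\big).
\]
We have $r/D^{k-1}\ge\eta D^a$, and $P=O(D^k)$ by linear independence. This proves (A3).

\paragraph{Noisy features}
Here $\kappa^2I\preceq\E\,\phi\phi^\top\preceq C'I$, so whitening changes norms only by constant factors. The sub-Gaussian bound is immediate, and a net argument deduces from it the upper bound in (A3). Given $\phi_0$, every rank-$r$ projection of the whitened vector has density at most $(C'')^r$. Taking $r=1$ gives (A2). For $r\ge\eta P$, a ball of radius $t\sqrt P$ has probability at most $(C'''t/\sqrt\eta)^r$. For small $t$, this gives the lower bound in (A3) with $b=1$. \qed

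\end{document}
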